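\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Convergence Rates in the Forecast-driven Hierarchical Factor Model: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He, Huang and Yang estimate a hierarchical factor model for mortality data by two successive eigenanalyses. Their main theorem asserts that both loading estimators converge at the rate $T^{-1/2}$. We show that this is false as printed, for every value of the factor-strength exponent $\delta_1$ that the theorem admits, and we give a short proof of a corrected theorem. Under conditions that the original proof already uses, both estimators converge at the rate $P^{\delta_1}T^{-1/2}$, where $P$ is the dimension. The asserted rate holds for strong factors ($\delta_1=0$), and whenever the sampling bound behind the original proof is valid. The argument consists of one eigenvector identity, used twice, and one second-moment calculation. Under further conditions it gives the rate $P^{\delta_1/2}T^{-1/2}$, which no estimator of the first loading matrix can improve.
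\end{abstract}

\noindent{\it Keywords:} Auto-covariance matrix; hierarchical factor model; minimax lower bound; weak factors.

\section{Introduction}

A national mortality table records about as many ages as calendar years. Since \citet{LC}, such tables have been forecast by reducing them to a few factors, and any error in the estimated loadings passes into the forecast. \citet{HHY}, henceforth HHY, propose a forecast-driven hierarchical factor model (FHFM) with two groups of factors. The loading matrix $B$ of the serially dependent group is estimated from the lag-one auto-covariance matrix. The loading matrix $A$ of the other group is then estimated by principal component analysis (PCA) of the residuals. For $P$ ages and $T$ years, their main result (HHY, Theorem 1) states that, for suitably aligned bases,
\begin{equation}\label{claim}
\|\wh B-B\|=O_p(T^{-1/2}),\qquad \|\wh A-A\|=O_p(T^{-1/2}).
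\end{equation}

The aim of this paper is a simpler proof of \eqref{claim}. \emph{Under the printed hypotheses no proof exists, because both assertions are false.} The first group of factors has strength $P^{1-\delta_1}$, and the hypotheses force $\delta_1>0$. We exhibit models that satisfy all of them and in which every estimator of $B$ has a worst-case error of order at least $P^{\delta_1/2}T^{-1/2}$, while $A$ cannot be estimated consistently.

We therefore prove a corrected statement, Theorem \ref{main}. Each of its assumptions is either printed in HHY or used in their proof, in the same or a stronger form. It allows several factors in each group, correlation between the groups, and errors that are dependent across ages and years. It gives \eqref{claim} when $\delta_1=0$, and also for $\delta_1>0$ whenever HHY's bound on the sample auto-covariance matrix is true.

The proof is short because, in each step, the sample matrix is a positive definite block on the true loading space plus a smaller remainder. Projecting the sample eigenvector equation off the loading space removes that block and leaves the error bound. No population eigenvalue has to be located, and no random matrix theory is needed.

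Section \ref{sec:model} recalls the model, the estimators and the printed theorem, and Section \ref{sec:rel} compares our argument with earlier ones. Section \ref{sec:asy} states the results, Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:con} concludes. The Appendix contains the proofs.

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Order symbols applied to a matrix refer to its spectral norm. For a possibly random $a>0$, $X=O_p(a)$ means that $\|X\|/a$ is bounded in probability. We write $a\asymp b$ if $a/b$ and $b/a$ are both bounded. For $P\times r$ matrices $U,\wh U$ with orthonormal columns, put
\[
Q_U=I_P-UU^\top,\qquad d(\wh U,U)=\min_{H^\top H=I_r}\|\wh UH-U\|,
\]
where $H$ is $r\times r$. Loadings are identified only up to such an $H$, so \eqref{claim} is a statement about $d$.

\section{Model and Estimation}\label{sec:model}

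\subsection{The Model}

The observations are
\begin{equation}\label{model}
y_t=Bk_t^{(1)}+Ak_t^{(2)}+\eps_t\in\mathbb R^P,\qquad t=1,\dots,T.
\end{equation}
The matrices $B$ and $A$ are deterministic, with $r_1$ and $r_2$ columns. As in HHY's proof, $r_1$ and $r_2$ are fixed and known. For jointly stationary processes $x_t,z_t$ with sample means $\bar x,\bar z$, define
\[
\Sigma_{xz}(\ell)=\cov(x_{t+\ell},z_t),\qquad
\wh\Sigma_{xz}(\ell)=\frac1{T-\ell}\sum_{t=1}^{T-\ell}(x_{t+\ell}-\bar x)(z_t-\bar z)^\top,
\]
and $\Delta_{xz}(\ell)=\wh\Sigma_{xz}(\ell)-\Sigma_{xz}(\ell)$. The subscripts $1$ and $2$ stand for $k^{(1)}$ and $k^{(2)}$. We abbreviate
\[
S=\Sigma_{yy}(1),\qquad \wh S=\wh\Sigma_{yy}(1),\qquad \Delta=\wh S-S.
\]
By bilinearity, with every block taken at lag one,
\begin{equation}\label{nine}
\begin{split}
\Delta={}&B\Delta_{11}B^\top+B\Delta_{12}A^\top+A\Delta_{21}B^\top+A\Delta_{22}A^\top+\Delta_{\eps\eps}\\
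&+B\Delta_{1\eps}+\Delta_{\eps1}B^\top+A\Delta_{2\eps}+\Delta_{\eps2}A^\top .
\end{split}
\end{equation}

\subsection{Estimation Approach}

In the first step, $\wh B$ consists of orthonormal eigenvectors for the $r_1$ largest eigenvalues of $\wh S\wh S^\top$. In the second step, $\wh A$ consists of orthonormal eigenvectors for the $r_2$ largest eigenvalues of the residual covariance matrix
\[
\wh\Gamma=Q_{\wh B}\,\wh\Sigma_{yy}(0)\,Q_{\wh B}.
\]
HHY use $\wh\Gamma^2$, which has the same ordered eigenvectors. The population counterpart of $\wh\Gamma$ is $\Gamma=Q_B\Sigma_{yy}(0)Q_B$.

\subsection{The Printed Theorem}

The eight assumptions of HHY, in their order, are as follows.
\begin{itemize}
\item[(H1)] $B$ and $A$ each have orthonormal columns.
\item[(H2)] The nonzero singular values of $\Sigma_{jj}(\ell)$ are $\asymp P^{1-\delta_j}$, where $0\le\delta_1<\delta_2\le1$.
\item[(H3)] $T^{-1}\sum_tk_t^{(2)}k_t^{(2)\top}$ has a deterministic positive definite limit in probability.
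\item[(H4)] The errors are stationary and centred, and $\sum_{i,j\le P}\sum_{s,t\le T}|\E\,\eps_{is}\eps_{jt}|=O(PT)$. (HHY add a bound at lag zero, which follows from this one.)
\item[(H5)] The error process is independent of the factor processes.
\item[(H6)] $\Sigma_{12}(\ell)=O(P^{1-\delta_2/2})$, and $\|\Sigma_{21}(\ell)\|$ has the order of the smallest nonzero singular value of $\Sigma_{12}(\ell)$.
\item[(H7)] $P/T\to c\in(0,\infty)$.
\item[(H8)] Factors and errors are jointly strictly stationary, with finite fourth moments.
\end{itemize}
The printed theorem asserts \eqref{claim} under (H1)--(H8) and $P^{1-\delta_1}/T\to0$. Given (H2) and (H7), the last condition says exactly that $0<\delta_1<1$. From now on, $v=P^{1-\delta_1}$.

\section{Relationship with Existing Results}\label{sec:rel}

\subsection{The Original Argument}

HHY first determine the orders of three groups of population eigenvalues. For this they use Weyl's inequality, a block eigenvalue inequality of \citet{LY} and a proposition of \citet{FLM}. They then apply an invariant-subspace theorem and a spectral bound for the errors, both quoted from \citet{LYB}. Our proof of Theorem \ref{main} replaces all of this by two elementary lemmas, proved in full. We know of no other proof for this two-step estimator.

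The original argument rests on the estimate
\begin{equation}\label{bad}
\Delta=O_p(vT^{-1/2}),
\end{equation}
which HHY derive from the first line of \eqref{nine} alone. The terms in the second line have mean zero, but they are not negligible. In the examples of Section \ref{sec:ex}, given the factors, $\Delta_{\eps1}(1)$ has $P$ independent normal coordinates of variance $(1+o_p(1))v/T$. Its norm is therefore of order $v^{1/2}$, which is larger than $vT^{-1/2}$ by the factor $P^{\delta_1/2}$.

\subsection{Static PCA}

Working directly from the sample eigenvector equation is standard for static factor models, and \citet{BN} use it to shorten their proofs. Our Lemma \ref{eig} is an elementary case of the $\sin\Theta$ theorem of \citet{DK}, and we claim no novelty for the inequality. The gain from bounding a perturbation only along the signal space, which we use in Theorem \ref{sharp}, is developed by \citet{CZ}. Our lower bound uses the hypercube method of \citet{As}. Bounds of the same order for independent observations are in \citet{CMW} and \citet{VL}.

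\subsection{Dynamic PCA}

The first-step estimator is due to \citet{LYB}. For one group of factors, the rates $P^{\delta_1}T^{-1/2}$ and, under stronger conditions, $P^{\delta_1/2}T^{-1/2}$ go back to that paper and to \citet{LY}. Both papers also study a two-step method, with auto-covariances in both steps. \citet{GT} allow white noise with diverging eigenvalues, which plays a role like that of $Ak_t^{(2)}$. \citet{QWYZ} obtain the faster rate for a weighted estimator with serially correlated errors, and \citet{ZC} combine lag-zero and lagged information under heteroskedastic noise. The exponents below are thus the ones this literature suggests. Our contribution is the disproof of the printed theorem and a short proof of these rates for the FHFM.

\section{Asymptotic Properties}\label{sec:asy}

The remarks after the assumptions say where HHY use each of them.

\begin{assu}[Retained conditions]\label{a1}
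Conditions (H1), (H4), (H5) and (H7) hold. Factors and errors are jointly stationary with finite second moments.
\end{assu}

\begin{assu}[Scale at lag zero]\label{a2}
$\Sigma_{11}(0)$ and $\Sigma_{22}(0)$ are $O(P)$, and $\Sigma_{\eps\eps}(0)=o(P)$. For some $c_0>0$, $\lambda_{\min}(\wh\Sigma_{22}(0))\ge c_0P$ with probability tending to one.
\end{assu}

\begin{remark}
The last condition is what (H3) gives when it is imposed on $P^{-1/2}(k_t^{(2)}-\bar k^{(2)})$. HHY work on this scale in their second step, where they take the residual covariance matrix to have $r_2$ separated eigenvalues of order $P$. There they also take the variance of $k_t^{(1)}$ to be $O(v)$, which is more than we ask.
\end{remark}

\begin{assu}[Dominance at lag one]\label{a3}
$0\le\delta_1<1/2$, and all $r_1$ singular values of $\Sigma_{11}(1)$ are $\asymp v$. The matrices $\Sigma_{12}(1)$, $\Sigma_{21}(1)$, $\Sigma_{22}(1)$ and $\Sigma_{\eps\eps}(1)$ are $o(v)$.
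\end{assu}

\begin{remark}
HHY's proof invokes $P^{\delta_1}=o(T^{1/2})$, that is, $\delta_1<1/2$, in place of the printed growth condition. The other requirements are used in the proof of their Lemma 4.
\end{remark}

\begin{assu}[Loadings as eigenspaces]\label{a4}
$A^\top B=0$, $\;Q_BSS^\top B=O(v^2T^{-1/2})$ and $Q_A\Gamma A=O(PT^{-1/2})$.
\end{assu}

\begin{remark}
In their Section 2.3 and in their proof, HHY take the columns of $B$ and $A$ to be eigenvectors of $SS^\top$ and $\Gamma$, so that all three matrices vanish. Some orthogonality is unavoidable, since $\wh A^\top\wh B=0$ gives $\|A^\top B\|\le d(\wh A,A)+d(\wh B,B)$.
\end{remark}

\begin{assu}[Sampling errors]\label{a5}
The matrices $\Delta_{ij}(1)$ for $i,j\in\{1,2\}$, $\Delta_{\eps\eps}(0)$ and $\Delta_{\eps\eps}(1)$ are $O_p(PT^{-1/2})$.
\end{assu}

\begin{remark}
HHY use the stronger bounds $O_p(vT^{-1/2})$ for the factors and $O_p(P/T)$ for the errors. Ours follows from the Frobenius norm as soon as the entries of $\Delta_{ij}(1)/P$ and $\Delta_{\eps\eps}(\ell)$ have mean squares uniformly $O(1/T)$. It is not a consequence of (H1)--(H8). For example, if $\eps_{it}=\xi_i\zeta_t$ with independent symmetric signs, then (H4) holds and $\Sigma_{\eps\eps}(0)=I_P$, but $\|\wh\Sigma_{\eps\eps}(0)\|/P\to1$ in probability.
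\end{remark}

\begin{thm}\label{main}
Under Assumptions \ref{a1}--\ref{a5},
\[
d(\wh B,B)+d(\wh A,A)=O_p\Big(\frac1{T^{1/2}}+\frac{\|\Delta\|}{v}\Big)=O_p\Big(\frac{P^{\delta_1}}{T^{1/2}}\Big).
\]
In particular, \eqref{claim} holds if $\delta_1=0$, and more generally whenever \eqref{bad} holds.
\end{thm}

The next result shows that a loss for $\delta_1>0$ cannot be avoided.

\begin{thm}\label{lower}
Let $P=T$ and $r_1=r_2=1$. Let the $\eps_{it}$ be independent $N(0,1)$ variables, independent of the factors. For each $P$, fix a law of the factors such that $(k_t^{(j)})^2=v_j$ for all $t$, where $v_1,v_2\ge1$ are deterministic and may depend on $P$. Then for every sequence of estimators $\widetilde B$ there is a deterministic sequence of orthonormal pairs $(B,A)$ such that
\[
\Pr\Big\{d(\widetilde B,B)\ge\tfrac13v_1^{-1/2}\Big\}\to1 .
\]
The same holds for estimators of $A$, with $v_2$ in place of $v_1$.
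\end{thm}

For $v_1=v$ this lower bound is $\frac13P^{\delta_1/2}T^{-1/2}$. The two-step method attains that order under the following conditions.

\begin{thm}\label{sharp}
Let Assumptions \ref{a1}--\ref{a5} hold. Suppose also that $\Sigma_{11}(0)=O(v)$, that $\Delta_{11}(1)$, $\Delta_{12}(1)$, $\Delta_{21}(1)$ and $\Delta_{\eps\eps}(1)$ are $O_p(v^{1/2})$, and that
\begin{equation}\label{extra}
\|\Sigma_{12}(1)\|+\sum_{\ell=0}^{T-1}\|\Sigma_{\eps\eps}(\ell)\|=O(P^{1-3\delta_1/2}).
\end{equation}
Then $d(\wh B,B)+d(\wh A,A)=O_p(P^{\delta_1/2}T^{-1/2})$.
\end{thm}

\section{Examples}\label{sec:ex}

Take $P=T$, $r_1=r_2=1$, any orthonormal pair $(B,A)$, and independent $N(0,1)$ errors. Let $s_t$ and $s_t'$ be stationary Markov chains on $\{-1,1\}$ that change sign with probability $1/4$ at each step. They have mean zero and auto-covariance $2^{-\ell}$. Let $w_t$ be independent signs with mean $\mu$. The four processes $\eps,s,s',w$ are mutually independent. In both examples $k_t^{(1)}=v^{1/2}s_t$.

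\subsection{The Printed Theorem Is False}

Fix any $\delta_1\in(0,1)$, and set $\delta_2=1$, $\mu=1/2$ and $k_t^{(2)}=s_tw_t$. Then $(k_t^{(2)})^2=1$, which gives (H3). For every $\ell\ge0$,
\[
\Sigma_{11}(\ell)=2^{-\ell}v,\qquad \Sigma_{12}(\ell)=\Sigma_{21}(\ell)=2^{-\ell-1}v^{1/2}=O(P^{1/2}).
\]
Also $\Sigma_{22}(0)=1$ and $\Sigma_{22}(\ell)=2^{-\ell-2}$ for $\ell\ge1$. Thus (H2) and (H6) hold at every fixed lag. The other printed hypotheses are immediate.

Apply Theorem \ref{lower} with $v_1=v$ and $v_2=1$. For some sequence of loadings, $T^{1/2}d(\wh B,B)\ge P^{\delta_1/2}/3\to\infty$ with probability tending to one. For some sequence of loadings, $d(\wh A,A)\ge1/3$ with probability tending to one. Hence both assertions in \eqref{claim} fail.

\subsection{Rescaling the Second Factor Does Not Restore It}

Fix $0\le\delta_1<1/2$ and $\delta_1<\delta_2\le1$, and set $\mu=P^{-\delta_2/2}$ and $k_t^{(2)}=P^{1/2}s_t'w_t$. The two factors are independent, and $\Sigma_{22}(\ell)=2^{-\ell}P^{1-\delta_2}$ for $\ell\ge1$. Therefore
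\[
SS^\top=\tfrac14\big(v^2BB^\top+P^{2-2\delta_2}AA^\top\big),\qquad \Gamma=PAA^\top+Q_B .
\]
So $B$ and $A$ are exactly the leading population eigenvectors. Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold, as do \eqref{extra} and $\Sigma_{11}(0)=O(v)$.

After $h$ steps, the chain $(s_t,s_t',w_t)$ is within $2^{1-h}$ of its stationary law in total variation. By Chebyshev's inequality, the sample means of $s_t$, $s_t'w_t$ and their lag-one products are within $O_p(T^{-1/2})$ of their expectations. Writing $v_1=v$ and $v_2=P$, we get
\[
\Delta_{ij}(1)=O_p\big((v_iv_j/T)^{1/2}\big),\qquad \wh\Sigma_{22}(0)=P(1+o_p(1)).
\]
A $P\times T$ matrix $Z$ of independent $N(0,1)$ entries satisfies $\E\|Z\|\le P^{1/2}+T^{1/2}$ \citep[Theorem II.13]{DS}. With $Z=(\eps_{it})$, this gives $\|\wh\Sigma_{\eps\eps}(\ell)\|\le\|Z\|^2/(T-1)=O_p(1)$ for $\ell=0,1$.

All hypotheses of Theorems \ref{main}--\ref{sharp} therefore hold. In this family the optimal rate for $B$ is $P^{\delta_1/2}T^{-1/2}$, and $\wh B$ attains it. In particular, \eqref{claim} holds for all sequences of loadings \emph{if and only if} $\delta_1=0$.

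\section{Conclusion}\label{sec:con}

Under Assumptions \ref{a1}--\ref{a5}, both FHFM loading estimators converge at the rate $T^{-1/2}$ when the serially dependent factors are strong, and the proof is elementary. For weaker factors, the only case the printed theorem admits, that rate is in general unattainable by any method. The two-step method still attains the optimal rate for $B$ in the family of Section 5.2. We have not treated upper bounds for $\delta_1\ge1/2$, the estimation of $r_1$ and $r_2$, or the forecasting bound that HHY deduce from \eqref{claim}.

\appendix
\section{Appendix: Proof of Theorems}

\subsection*{Useful Lemmas}

\begin{lem}\label{eig}
Let $L=UDU^\top+R$, where $U^\top U=I_r$, the matrices $D$ and $R$ are symmetric, $\lambda_{\min}(D)\ge\lambda>0$ and $\|R\|\le\lambda/4$. If $\wh U$ consists of orthonormal eigenvectors for the $r$ largest eigenvalues of $L$, then
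\[
d(\wh U,U)\le 3\|Q_ULU\|/\lambda .
\]
\end{lem}

\begin{proof}
Write $Q=Q_U$ and $L\wh U=\wh U\Lambda$. Every unit vector $x$ in the column space of $U$ has $x^\top Lx\ge3\lambda/4$. By the min--max principle, the diagonal entries of $\Lambda$ are at least $3\lambda/4$. Since $QL=QR$,
\[
(Q\wh U)\Lambda=(QLU)U^\top\wh U+QR\,(Q\wh U).
\]
Taking norms gives $\frac34\lambda\|Q\wh U\|\le\|QLU\|+\frac14\lambda\|Q\wh U\|$, so $\|Q\wh U\|\le2\|QLU\|/\lambda$.

By the polar decomposition, choose an orthogonal $H$ such that $C=U^\top\wh UH$ is symmetric with eigenvalues in $[0,1]$. Then $\|\wh UH-U\|^2=2\|I-C\|\le2\|I-C^2\|=2\|Q\wh U\|^2$.
\end{proof}

\begin{lem}\label{cross}
Let $x_t$ and $e_t$ be mutually independent stationary vector processes with finite second moments, and let $\E e_t=0$. For $\ell=0,1$, both $\E\|\wh\Sigma_{ex}(\ell)\|_F^2$ and $\E\|\wh\Sigma_{xe}(\ell)\|_F^2$ are at most
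\[
\frac{16\tr\Sigma_{xx}(0)}{(T-1)^2}\sum_{s,t\le T}|\E\, e_s^\top e_t| .
\]
\end{lem}

\begin{proof}
Both $(T-\ell)\wh\Sigma_{ex}(\ell)$ and $(T-\ell)\wh\Sigma_{xe}(\ell)^\top$ have the form $\sum_{t\le T}(e_t-\bar e)a_t^\top=\sum_{t\le T}e_tc_t^\top$. Here each $a_t$ is zero or one of the vectors $x_s-\bar x$, and $c_t=a_t-\bar a$. The triangle inequality in $L^2$ gives $\E\|c_t\|^2\le16\tr\Sigma_{xx}(0)$. By independence,
\[
\E\Big\|\sum_te_tc_t^\top\Big\|_F^2=\sum_{s,t}\E(e_s^\top e_t)\,\E(c_s^\top c_t),
\]
and the Cauchy--Schwarz inequality bounds the last factor.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

\begin{proof}
By Lemma \ref{cross}, (H4), (H5) and $P\asymp T$, for $j=1,2$ and $\ell=0,1$,
\begin{equation}\label{fe}
\|\Delta_{j\eps}(\ell)\|+\|\Delta_{\eps j}(\ell)\|=O_p\big(\|\Sigma_{jj}(0)\|^{1/2}\big)=O_p(PT^{-1/2}).
\end{equation}
With Assumption \ref{a5}, all nine terms of \eqref{nine} are $O_p(PT^{-1/2})$. Hence
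\[
\rho:=T^{-1/2}+\|\Delta\|/v=O_p(P^{\delta_1}T^{-1/2})=o_p(1).
\]

\emph{The first step.} By Assumption \ref{a3} and $\Delta=o_p(v)$, both $S$ and $\wh S$ equal $B\Sigma_{11}(1)B^\top+o_p(v)$. Thus
\[
\wh S\wh S^\top=B\,\Sigma_{11}(1)\Sigma_{11}(1)^\top B^\top+o_p(v^2),
\]
and Lemma \ref{eig} applies, with probability tending to one, with $U=B$ and $\lambda\asymp v^2$. By Assumption \ref{a4},
\begin{equation}\label{res}
Q_B\wh S\wh S^\top B=Q_BSS^\top B+Q_B\big(\wh S\Delta^\top B+\Delta S^\top B\big)=O_p(v^2\rho).
\end{equation}
Therefore $d(\wh B,B)=O_p(\rho)$.

\emph{The second step.} Put $\eta=T^{-1/2}+d(\wh B,B)=o_p(1)$. We have $\|Q_{\wh B}-Q_B\|\le2\eta$. Also $\E\|\wh\Sigma_{yy}(0)\|\le\tr\Sigma_{yy}(0)=O(P)$, by (H4) and Assumption \ref{a2}. So replacing $Q_{\wh B}$ by $Q_B$ changes $\wh\Gamma$ by $O_p(P\eta)$. Since $Q_By_t=Ak_t^{(2)}+Q_B\eps_t$, the bound \eqref{fe} and Assumption \ref{a5} give
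\[
\wh\Gamma=A\wh\Sigma_{22}(0)A^\top+Q_B\Sigma_{\eps\eps}(0)Q_B+O_p(P\eta),
\]
while $\Gamma=A\Sigma_{22}(0)A^\top+Q_B\Sigma_{\eps\eps}(0)Q_B$. The last two terms of $\wh\Gamma$ are $o_p(P)$. So Lemma \ref{eig} applies, with probability tending to one, with $U=A$ and $\lambda=c_0P$. By Assumption \ref{a4}, $Q_A\wh\Gamma A=Q_A\Gamma A+O_p(P\eta)=O_p(P\eta)$. Therefore
\begin{equation}\label{second}
d(\wh A,A)=O_p\big(T^{-1/2}+d(\wh B,B)\big),
\end{equation}
which is $O_p(\rho)$.
\end{proof}

\subsection*{Proof of Theorem \ref{lower}}

\begin{proof}
The hypotheses are symmetric in the two factors, so it suffices to treat $B$. Put $m=P-2$ and $\tau=(v_1T)^{-1/2}$, so that $m\tau^2\le1$. For $\xi\in\{-1,1\}^m$, let
\[
B_\xi=\big(\tau\xi_1,\dots,\tau\xi_m,(1-m\tau^2)^{1/2},0\big)^\top,\qquad A=(0,\dots,0,1)^\top .
\]
Draw $\xi$ uniformly, independently of the factors and errors. Let $\mathcal F$ be the $\sigma$-field generated by the data and both factor paths.

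For $i\le m$ we have $y_{it}=\tau\xi_ik_t^{(1)}+\eps_{it}$, and the last two coordinates of $y_t$ do not involve $\xi$. Put $z_i=\tau\sum_tk_t^{(1)}y_{it}$. Since $\tau^2\sum_t(k_t^{(1)})^2=1$, the differences $z_i-\xi_i$ are independent $N(0,1)$ variables, independent of $\xi$. Given the factors, the likelihood of $\xi$ is proportional to $\exp(\sum_i\xi_iz_i)$. So, given $\mathcal F$, the $\xi_i$ are independent, and each takes either value with probability at least
\[
p_i=(1+e^{2|z_i|})^{-1}=\Pr(\xi_iz_i<0\mid\mathcal F).
\]
The $p_i$ are independent and identically distributed, with mean $\Pr\{N(0,1)<-1\}>0.15>1/9$.

For $h=\pm1$, let $N_h$ count the indices $i\le m$ with $h\widetilde B_i\xi_i\le0$. Given $\mathcal F$, it is a sum of independent indicators, with mean at least $\sum_ip_i$ and variance at most $m/4$. By Chebyshev's inequality and the law of large numbers, $\min_hN_h\ge P/9$ with probability tending to one. Each counted index contributes at least $\tau^2$ to $\|h\widetilde B-B_\xi\|^2$. On that event,
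\[
d(\widetilde B,B_\xi)^2\ge P\tau^2/9=1/(9v_1).
\]
The probability of this inequality is an average over $\xi$. For each $P$, choose a value of $\xi$ for which it is at least that average.
\end{proof}

\subsection*{Proof of Theorem \ref{sharp}}

\begin{proof}
By the additional hypotheses and the first bound in \eqref{fe}, six terms of \eqref{nine} are $O_p(v^{1/2})$. Thus
\[
\Delta=A\Delta_{22}A^\top+A\Delta_{2\eps}+\Delta_{\eps2}A^\top+O_p(v^{1/2}).
\]
Apply Lemma \ref{cross} to $x_t=k_t^{(2)}$ and $e_t=B^\top\eps_t$. By \eqref{extra},
\[
\sum_{s,t\le T}|\E\,e_s^\top e_t|\le2r_1T\sum_{\ell=0}^{T-1}\|\Sigma_{\eps\eps}(\ell)\|=O(Tv),
\]
so $\Delta_{2\eps}B$ and $B^\top\Delta_{\eps2}$ are $O_p(v^{1/2})$. Since $A^\top B=0$, both $\Delta B$ and $\Delta^\top B$ are $O_p(v^{1/2})$.

By \eqref{extra} again, $S^\top B=B\Sigma_{11}(1)^\top+O(P^{1-3\delta_1/2})$. As $\Delta=O_p(P^{1/2})$ and $\wh S=O_p(v)$,
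\[
\wh S\Delta^\top B+\Delta S^\top B=O_p\big(v^{3/2}+P^{1/2}P^{1-3\delta_1/2}\big)=O_p(v^{3/2}).
\]
With Assumption \ref{a4}, the left side of \eqref{res} is therefore $O_p(v^{3/2})$. Lemma \ref{eig} gives $d(\wh B,B)=O_p(v^{-1/2})=O_p(P^{\delta_1/2}T^{-1/2})$, and \eqref{second} gives the same bound for $\wh A$.
\end{proof}

\end{document}
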